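\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\begin{document}
\title{A Three-Source Proof of the Quartet Test for Multi-Phase Power Distribution Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radial distribution grid can be reconstructed from its nodal voltages. The main theorem of Deka, Chertkov and Backhaus states that two nodes are adjacent non-leaf nodes exactly when their voltages make two other voltages conditionally independent. Its proof builds a graphical model and takes for granted that conditional independence implies separation in that model. This paper gives a direct proof that needs neither step. One direction cuts a line. The other lets only three injections fluctuate, so that a covariance block becomes a product of invertible matrices. One argument covers every number of phases, all passive line impedances and every position of the four nodes. The theorem is obtained in all cases that the original argument covers and, without the unproved step, for almost every Gaussian law and an open dense set of general laws. Some exceptional laws must be excluded: a grid with seven load nodes shows that the unqualified statement is false.
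\end{abstract}

\begin{IEEEkeywords}
Distribution networks, Multi-phase power flow, Conditional independence, Faithfulness, Topology learning
\end{IEEEkeywords}

\section{Introduction}
The energized lines of a distribution feeder usually form a tree. Switching changes this tree, and the operator often has meters at the buses but not on the lines. It is therefore useful to recover the tree from voltage statistics. Deka, Chertkov and Backhaus \cite{DCB} do so with conditional independence tests on four nodes at a time, called quartets. The aim of this paper is a short and complete proof of the theorem behind their method.

\subsection{Prior Work}
Signs in the inverse covariance matrix of voltages identify lines in single-phase models \cite{Bol,Bulk}. The quartet test was introduced for one phase in \cite{DBC} and extended to three phases in \cite{DCB}. A related separation rule for dynamical systems appears in \cite{Tal}, and \cite{Tut} surveys the area.

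The proofs in \cite{DCB,DBC} are the only ones we know for the quartet test. They identify the graphical model of the voltages with the graph joining nodes at most two hops apart, and then determine which node pairs disconnect that graph. Separation does imply conditional independence. Both proofs also use the reverse implication, known as \emph{faithfulness}, without proving it.

For Bayesian networks, faithfulness holds at almost all parameter values \cite{SGS,Meek}, and trek separation describes the covariance minors that vanish identically \cite{STD}. These results let the coefficients vary freely, so they do not apply as stated to a grid with given impedances. We borrow their principle that one example suffices to show that a polynomial is nonzero. Our passage to non-Gaussian laws uses the mixing argument of Boeken, Forr\'e and Mooij \cite{BFM} and a special case of a theorem of Lauritzen \cite{Lau}. The relation between minors of electrical networks and disjoint paths is classical \cite{CIM}, and one step of Lemma~\ref{lem:three} is the zero forcing rule of \cite{AIM}. What we need from these works is proved below.

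\subsection{Contribution}
We argue on the grid itself. There is no graphical model to identify, no appeal to its Markov property, and no case analysis on the positions of the nodes or the number of phases. If faithfulness is granted, as in \cite{DCB}, the theorem takes Lemma~\ref{lem:cut} and two one-sentence observations about trees. The new ingredient is Lemma~\ref{lem:three}, which together with one determinant removes the need to grant it.

We do not prove the converse direction for \emph{every} injection law, as a literal reading of \cite[Theorem~1]{DCB} would require, because that statement is false. We prove that the laws for which it fails are negligible on each fixed grid.

Section~\ref{sec:model} describes the model. Section~\ref{sec:dep} contains the two lemmas and the determinant. Section~\ref{sec:learn} states the theorems, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:end} concludes. The theorems are deduced in the supplementary material.

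\section{Distribution Grid: Structure \& Linear Power Flow}
\label{sec:model}
\subsection{Structure}
\textbf{Radial Structure:} The $N$ load nodes form a tree $\mathcal T=(\mathcal V,\mathcal E)$. The substation is an additional node $0$, attached to $\mathcal T$ by one line. This convention is explicit in \cite{DBC} and implicit in \cite{DCB}. A \emph{leaf} has degree one in $\mathcal T$, and its neighbor is its \emph{parent}. The path from $k$ to $l$ is $\mathcal P_{kl}$.

\textbf{Quartets:} A quartet $(k,l\,|\,i,j)$ consists of four distinct load nodes. It is \emph{split} if $(ij)$ is an edge of $\mathcal P_{kl}$.

\subsection{Power Flow Model}
\textbf{Notations:} There are $m$ phases, and $^*$ denotes conjugate transpose. Each line $e$ has an invertible impedance $Z_e=r_e+\tilde i x_e$, with $r_e,x_e$ real symmetric $m\times m$ matrices and $\tilde i^2=-1$. Put $Y_e=(Z_e^*)^{-1}$. For densities and covariances, we identify $\mathbb C^m$ with $\mathbb R^{2m}$ and regard all matrices as real.

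\textbf{Linear Coupled Power Flow:} The injections $P_u\in\mathbb C^m$ and voltages $V_u\in\mathbb C^m$ satisfy
\begin{equation}
P_u=(HV)_u:=\sum_{w\sim u}Y_{uw}(V_u-V_w),\qquad V_0=0, \label{eq:pf}
\end{equation}
for $u\in\mathcal V$. The sum runs over all lines at $u$. For $m=1$ this is the LC-PF model of \cite{DCB} in the variables $(P,V^1)$. For $m=3$ it is their LC-PF3 model in the variables $(P^\dag,V^\dag)$. On a tree the injections determine the line flows, and these determine the voltage drops. Hence $G=H^{-1}$ exists.

\textbf{Passivity:} We take the resistances $r_e$ to be positive definite. More generally, it suffices that one real combination $\alpha r_e+\beta x_e$ be positive definite on all lines, which allows lossless inductive lines. Passivity is used only through the following fact about a voltage profile $W$ and its support $\{u:W_u\ne0\}$.
\begin{itemize}
\item[$(\ast)$] \emph{Each connected component of the support of $W$ contains a node at which $HW\neq0$.}
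\end{itemize}
To see this, set $W$ to zero outside the component $U$, which leaves $HW$ unchanged on $U$. With flows $F_e=Y_e(W_u-W_w)$ on the lines $e=(uw)$, summation by parts gives
\[
\sum_{u\in U}W_u^*(HW)_u=\sum_e F_e^*r_eF_e+\tilde i\sum_e F_e^*x_eF_e .
\]
Some flow is nonzero because $W_0=0$. By passivity the two real sums on the right cannot both vanish, and $(\ast)$ follows.

\section{Voltage Dependence from Power Flows}
\label{sec:dep}
The statistical model is that of \cite{DCB}.

\textbf{Assumption 1:} The injections $P_u$, $u\in\mathcal V$, are independent and have densities $f_u$.

A \emph{law} is any such product distribution. Components of the injection at one node may be dependent. A quartet \emph{passes} if
\begin{equation}
V_k\indep V_l\mid(V_i,V_j). \label{eq:test}
\end{equation}

As in \cite{DCB,DBC}, the density of $V$ is a constant multiple of $\prod_u f_u((HV)_u)$. Cut an edge $(ij)$, leaving the sides $A\ni i$ and $B\ni j$. The factors with $u\in A$ involve only voltages on $A\cup\{j\}$, and the others only voltages on $B\cup\{i\}$. Once $V_i$ and $V_j$ are fixed, the two groups of factors share no variable. This proves the first lemma.

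\begin{lemma}\label{lem:cut}
A split quartet passes under every law.
\end{lemma}

For the converse, write $K=(k,i,j)$ and $L=(l,i,j)$. Subscripts on a matrix select its block rows and columns. The next lemma finds three sources whose injections, when no others are present, can be read off from either $V_K$ or $V_L$.

\begin{lemma}\label{lem:three}
If a quartet is not split, there is a set $S$ of three nodes such that $G_{KS}$ and $G_{LS}$ are both invertible.
\end{lemma}

\begin{proof}
Deleting $i$ and $j$ breaks $\mathcal P_{kl}$ into pieces. Let $S$ consist of one node from each piece, together with those of $i,j$ that lie off the path. Since $i,j$ are not consecutive on the path, each one that lies on it adds one piece. Thus $|S|=3$.

By symmetry it suffices to treat $G_{KS}$. If it is singular, there is a profile $W\neq0$ that vanishes at $k,i,j$ and has $HW=0$ outside $S$. By $(\ast)$, each component of the support contains a node of $S$. That node is neither $i$ nor $j$, so it lies on the path.

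Walk along the path from $k$. Let $u$ be the first node in the support and $w$ the node before it. No other neighbor of $w$ is in the support, since it would lie off the path and $w$ would separate its component from the path. Therefore
\[
(HW)_w=-Y_{wu}W_u\ne0,
\]
and $w\in S$. The component of $u$ contains another node of $S$ and avoids $i,j$. That node lies in the same piece as $w$, which contradicts the choice of $S$.
\end{proof}

\subsection{The Gaussian Case}
\label{sec:gauss}
Fix any means and any positive definite $2m\times2m$ matrices $\Omega_u$. Let $P_u$ be Gaussian with covariance $t_u\Omega_u$. We say that a statement holds for \emph{almost every Gaussian law} if, for each such choice, it holds for Lebesgue-almost every $t\in(0,\infty)^N$.

The voltage covariance is $\Sigma=G\operatorname{diag}(t_u\Omega_u)G^T$, so $\det\Sigma_{KL}$ is a polynomial in $t$. Put $C=(i,j)$. If the quartet passes, its conditional covariance $\Sigma_{kl}-\Sigma_{kC}\Sigma_{CC}^{-1}\Sigma_{Cl}$ is zero. This is the Schur complement of $\Sigma_{CC}$ in $\Sigma_{KL}$, so the polynomial vanishes at $t$.

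For an unsplit quartet, evaluate the polynomial at $t_u=1$ on $S$ and $t_u=0$ elsewhere. There
\begin{equation}
\Sigma_{KL}=G_{KS}\,\operatorname{diag}(\Omega_u)_{u\in S}\,(G_{LS})^T ,
\end{equation}
which is invertible by Lemma~\ref{lem:three}. The polynomial is therefore nonzero, and its zeros have measure zero. There are finitely many quartets, so we obtain the following.

\begin{lemma}\label{lem:gauss}
Under almost every Gaussian law, only split quartets pass.
\end{lemma}

\section{Topology Learning using Quartets}
\label{sec:learn}
Let $\mathcal T^2$ be the graph joining load nodes that are one or two hops apart. Call a law \emph{faithful} if, for each passing quartet, deleting $i,j$ disconnects $k$ from $l$ in $\mathcal T^2$. This is the property used at the start of the proof of \cite[Theorem~1]{DCB}.

\begin{theorem}\label{thm:main}
Fix the tree, the number of phases and the impedances. For distinct load nodes $i,j$, consider the statements
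\begin{itemize}
\item[(A)] $(ij)$ is an edge of $\mathcal T$ and neither end is a leaf;
\item[(B)] $V_k\indep V_l\mid(V_i,V_j)$ for some distinct $k,l\in\mathcal V\setminus\{i,j\}$.
\end{itemize}
Then (A) implies (B) under every law. The two are equivalent, for all pairs $i,j$ simultaneously, under
\begin{enumerate}
\item every faithful law;
\item almost every Gaussian law;
\item every law in a set that is open and dense, in total variation, among all laws.
\end{enumerate}
\end{theorem}

Case 1 is what the argument of \cite{DCB} establishes, and it does not use passivity. Cases 2 and 3 make no faithfulness assumption. They show in particular that (A) holds if and only if (B) holds under all laws. The proof is in the supplementary material.

The same lemmas give the rule of \cite[Theorem~2]{DCB} for attaching leaves. Only this rule needs their depth assumption.

\textbf{Assumption 2:} $\mathcal T$ contains a path with four edges.

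The non-leaf nodes then span a tree $\mathcal T_{nl}$ with at least three nodes. Let $\mathcal V^1_{nl}$ be the set of its nodes of degree one.

\begin{theorem}\label{thm:leaf}
Let $k$ be a leaf. Under Assumption 2, the following hold in each of the three cases of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Each $i\in\mathcal V^1_{nl}$ begins a path $i-j-l$ in $\mathcal T_{nl}$. For any such path, $i$ is the parent of $k$ if and only if \eqref{eq:test} holds.
\item Suppose the parent of $k$ is not in $\mathcal V^1_{nl}$. A node $i\neq k$ is that parent if and only if \eqref{eq:test} holds for every path $i-j-l$ in $\mathcal T$ that avoids $k$.
\end{enumerate}
\end{theorem}

\section{A Counterexample}
\label{sec:ex}
We now show that (B) does not imply (A) under every law. Attach a node $c$ to the substation, and give it four neighbors $i,j,k,l$. Attach a leaf $i'$ to $i$ and a leaf $j'$ to $j$. The path $i'-i-c-j-j'$ satisfies Assumption 2. Give all lines the same passive impedance, with any number of phases. Take independent Gaussian injections with covariances $t_uI$, where
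\[
t_c=20,\quad t_k=t_l=10,\quad t_i=t_j=t_{i'}=t_{j'}=1 .
\]
The invertible change of variables $X_u=YV_u$ turns \eqref{eq:pf} into
\[
X_c=\sum_uP_u,\quad X_k=X_c+P_k,\quad X_i=X_c+P_i+P_{i'},
\]
and likewise for $l$ and $j$. The $2m$ real coordinates are independent copies of one scalar model. In that model $X_c$ has variance $44$, and the covariance of $X_k,X_l$ given $X_i,X_j$ is
\[
64-\begin{bmatrix}56&56\end{bmatrix}
\begin{bmatrix}50&48\\48&50\end{bmatrix}^{-1}
\begin{bmatrix}56\\56\end{bmatrix}
=64-\frac{2\cdot56^2}{98}=0 .
\]
So \eqref{eq:test} holds although $(ij)$ is not an edge.

\section{Conclusion}
\label{sec:end}
A quartet passes under every law when the two conditioning nodes form an edge of the path between the other two. For any other quartet, three sources show that it can pass only through a cancellation that an arbitrarily small change of the law destroys. Both topology theorems of \cite{DCB} follow, with a qualification that cannot be dropped. These results concern exact distributions in the linear model. A finite-sample guarantee would also need a lower bound on the distance from the exceptional laws.

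\section{Supplementary Material}
\subsection{Proof of Theorem \ref{thm:main}}
Statement (A) says exactly that some quartet $(k,l\,|\,i,j)$ is split. By Lemma~\ref{lem:cut} it implies (B). For the converse, we show in each case that only split quartets pass.

\emph{Case 1.} For an unsplit quartet, deleting $i,j$ from $\mathcal P_{kl}$ leaves steps of at most two hops, so $k,l$ stay connected in $\mathcal T^2$.

\emph{Case 2.} This is Lemma~\ref{lem:gauss}.

\emph{Case 3.} Write $\rho$ for the marginal densities of the voltages. A quartet passes if and only if
\begin{equation}
\rho_{klij}\,\rho_{ij}-\rho_{kij}\,\rho_{lij}=0\quad\text{almost everywhere.} \label{eq:defect}
\end{equation}
If laws converge in total variation, these four densities converge in $L^1$, hence almost everywhere along a subsequence. So \eqref{eq:defect} is a closed condition, and the laws under which only split quartets pass form an open set.

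To see that this set is dense, take any law $\prod_u f_u$ and a Gaussian law $\prod_u g_u$ given by Lemma~\ref{lem:gauss}. Under the law $\prod_u((1-\epsilon)f_u+\epsilon g_u)$, the left side of \eqref{eq:defect} is a polynomial in $\epsilon$ of degree at most $2N$. A quartet that passes for $2N+1$ values of $\epsilon\in[0,1]$ therefore passes at $\epsilon=1$, and so is split. Thus all but finitely many of these laws lie in the open set. Letting $\epsilon\to0$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:leaf}}
By the preceding proof, the passing quartets are exactly the split ones. Let $h$ be the neighbor of $i$ in the direction of $k$. For a path $i-j-l$ avoiding $k$, the quartet is split if and only if $j\neq h$. If $i$ is the parent of $k$, then $h=k$ and all such quartets pass. If not, then $h$ is a non-leaf node, and we argue as follows.
\begin{enumerate}
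\item Node $i$ has only one non-leaf neighbor, so every path $i-j-l$ in $\mathcal T_{nl}$ has $j=h$, and its quartet fails. Such a path exists from every node of $\mathcal V^1_{nl}$, because $\mathcal T_{nl}$ is a tree with at least three nodes.
\item Node $h$ has a neighbor $l\notin\{i,k\}$. If $h$ is not the parent of $k$, take the next node toward $k$. If it is, it has two non-leaf neighbors by hypothesis, and one differs from $i$. The quartet of the path $i-h-l$ fails. \hfill$\square$
\end{enumerate}

\subsection{Role of the Modeling Conventions}
Neither the single substation line nor passivity can simply be omitted from cases 2 and 3. If the substation feeds several trees, voltages in different trees are independent given any $V_i,V_j$.

Without passivity, take one phase and a chain $0-1-i$ with impedances $\tilde i$ and $-\tilde i$. Then $V_i=-\tilde iP_1$. Place $j,k,l$ in three different further branches at $i$. The variables $V_i$, $V_j-V_i$, $V_k-V_i$ and $V_l-V_i$ depend on disjoint sets of injections. Hence \eqref{eq:test} holds under every law, whether or not $j$ is adjacent to $i$.

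\end{document}
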